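# The critical exponent of the stress penalty in graded-material topology optimization of smooth, partly clamped bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase-field model for graded materials of Auricchio, Bonetti, Carraturo, Hömberg, Reali and Rocca penalizes an $L^p$ norm of the stress. We ask for which $p$ a design of nearly optimal stiffness can have finite penalty. The body is smooth, two- or three-dimensional and partly clamped. It carries a surface load away from the clamp, and its stiffness is a scalar multiple of a fixed tensor. We show that $p=4$ is always attainable, by a logarithmic grading at the edge of the clamp. Under a nondegeneracy condition, proved to be generic for isotropic materials, no $p>4$ is attainable, and $p=4$ is not attainable by Dini continuous designs. A Lavrentiev gap then occurs at $p=4$ for every small weight $\kappa_5$ of the penalty, and the penalty raises the optimal cost by at least $c\sqrt{\kappa_5}$. This order is sharp in the plane, and in space for small loads or for monotone material laws without prescribed voids.

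**AMS (MOS) subject classification:** 74P05, 74G70, 49J45, 35B65.

## 1 Introduction

Additive manufacturing allows the stiffness of a component to vary from point to point. One reason for using this freedom is to relieve stress concentrations. Auricchio et al. [2], building on [3], optimize a phase field $\varphi$, which locates the material, together with a density $\chi\in[0,\varphi]$. Both fields are regularized by Dirichlet integrals. A pointwise stress constraint, as in [4], is replaced by a penalty on a $p$-norm of the stress, and $p$ is meant to be large.

The existence theorem of [2] does not say whether the minimal cost is finite. This is not automatic. At distance $\rho$ from the edge where a clamped and a free part of a smooth boundary meet, the stress is typically of order $\rho^{-1/2}$, which is not in $L^4$. We therefore ask: *how much integrability of the stress can a grading of finite Dirichlet energy provide, and at what cost?*

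Under the assumptions of Hypothesis 3.1, the answer has two parts. First, grading gains the endpoint $p=4$ at arbitrarily small cost. Near the edge, it suffices to multiply the stiffness of a Lipschitz design by
$$1-\frac{A\cos\vartheta}{\log_2(1/\rho)},$$
where $\vartheta$ is the angle from the free surface and $A$ is a large constant.

Second, suppose that releasing any piece of the edge raises the optimal cost to first order. We prove that this holds for a generic position of the edge when the material is isotropic. Then the stress of every nearly optimal design lies outside $L^p$ for all $p>4$. If the design is Dini continuous, the stress also lies outside $L^4$. We obtain as well a lower bound for the $L^4$ norm in terms of the loss of optimality.

For smooth coefficients, the range $p<4$ in mixed problems goes back to Shamir [14], and the endpoint Besov estimate is due to Savaré [13]. Choi, Dong and Li [6] reached $4/3<p<4$ for scalar equations whose coefficients have small mean oscillation. These results give exponents valid for whole classes of coefficients, whereas here the coefficient is chosen by an optimizer. Carpinteri and Paggi [5] showed that a fixed angular grading changes the order of a singularity. Such a grading has infinite Dirichlet energy. The radial gradings of Ciavarella [7] use a modulus that vanishes at the tip, which the model of [2] excludes. That non-Dini coefficients modify the asymptotics by the exponential of an integral is known from Kozlov and Maz'ya [11] for the Dirichlet problem. We know of no earlier result on the threshold, the gap or the rate for the design problem.

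The proofs borrow Savaré's one-sided translations, which Knees [10] combined with monotonicity of the coefficients. They also use Eshelby's balance of configurational forces [8] and a growth-or-decay alternative in the manner of Simon [15].

Section 2 describes the problem and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 The problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary. The boundary consists of two nonempty, disjoint, relatively open sets $\Gamma_D,\Gamma_g$ and of their common boundary $\Sigma\neq\emptyset$. We call $\Sigma$ the *edge*. It is a finite set if $d=2$, and a finite union of disjoint smooth closed curves if $d=3$. We write $H^1_D$ for the fields in $H^1(\Omega;\mathbb R^d)$ that vanish on $\Gamma_D$, and $e(u)$ for the symmetric gradient.

With $\mathcal T=\{0\le\chi\le\varphi\le1\}$, the admissible designs are
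$$\mathcal C_{ad}=\Big\{z=(\varphi,\chi)\in H^1(\Omega;\mathcal T):\ \varphi=0\text{ on }\Omega_0,\ \varphi=1\text{ on }\Omega_1,\ \int_\Omega\varphi=m|\Omega|\Big\}.$$
The elasticity tensor is $k(z)\mathbb K_A$. The state $u\in H^1_D$ and the stress $\sigma=k(z)\mathbb K_Ae(u)$ are determined by
$$\int_\Omega \sigma:e(w)=\int_{\Gamma_g}g\cdot w\qquad\forall w\in H^1_D.\tag{2.1}$$
Given an equivalent stress $\sigma_e$ and a yield stress $\sigma_y>0$, set
$$\mathcal D(z)=\frac12\int_\Omega\big(\kappa_1\gamma|\nabla\varphi|^2+\kappa_2|\nabla\chi|^2\big),\qquad P_p(z)=\int_\Omega\Big(\frac{\sigma_e}{\sigma_y}\Big)^p,$$
$$J(z)=\mathcal D(z)+\frac{\kappa_1}{\gamma}\int_\Omega\mathcal W(\varphi)+\kappa_4\int_{\Gamma_g}g\cdot u .$$
The problem of [2], without body force and with $F(\sigma)=(\sigma_e/\sigma_y)^p$, is the following.

**(CP)** Minimize $J+\kappa_5P_p$ over $\mathcal C_{ad}$.

We denote its value by $M_p(\kappa_5)$, and we write $J_*=J_*(\Gamma_D)$ for the minimum of $J$. Enlarging the clamp $\Gamma_D$ cannot increase $J_*$.

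**Remark 2.1.** The material law proposed in [2] is
$$k(\varphi,\chi)=\big(\varphi^3+\gamma^2(1-\varphi)^3\big)\big(\chi+(1-\chi)/\beta\big).\tag{2.2}$$
It satisfies (H2) below for every positive $\beta\ne1$.

Near $\Sigma$ we use the following coordinates. The distance to $\partial\Omega$ is $y_2$. The signed geodesic distance from $\Sigma$ of the nearest boundary point is $y_1$, taken negative on $\Gamma_D$. Arclength along $\Sigma$ is $y_3$, which is absent if $d=2$. Put $y'=(y_1,y_2)$ and $\rho=|y'|$.

We fix a small tube $\mathcal N=\{\rho<\rho_0\}$. For $h\in C^\infty(\Sigma)$ with $\max|h|<\rho_0/4$, we denote by $\Gamma_D^h$ the clamp given in $\mathcal N$ by $y_1<h$ and unchanged elsewhere.

## 3 Main results

We write $Q(v)=\mathbb K_Ae(v):e(v)$ and $\Omega(x,r)=\Omega\cap B_r(x)$. The following assumptions hold throughout.

**Hypothesis 3.1.**

- **(H1)** $\mathcal W\in C^2(\mathbb R)$ and $\gamma,\kappa_1,\kappa_2,\kappa_4>0$.
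- **(H2)** $\mathbb K_A$ is a constant, symmetric, positive definite elasticity tensor. The function $k$ is smooth and positive near $\mathcal T$, and $\partial_\chi k\neq0$ on $\mathcal T$.
- **(H3)** $g\in C_c^\infty(\Gamma_g;\mathbb R^d)$ and $g\not\equiv0$.
- **(H4)** $\Omega_0,\Omega_1\Subset\Omega$ are smooth open sets, possibly empty, with disjoint closures. The set $\Omega'=\Omega\setminus\overline{\Omega_0\cup\Omega_1}$ is connected, and $|\Omega_1|<m|\Omega|<|\Omega|-|\Omega_0|$.
- **(H5)** $\sigma_e$ is a seminorm of $\sigma$ with $\sigma_e\ge c|\operatorname{dev}\sigma|$, for instance the von Mises stress.

We take $\rho_0$ so small that $\overline{\mathcal N}$ misses $\overline{\Omega_0\cup\Omega_1}$ and $\operatorname{supp}g$.

We first recall some known results. The state is bounded in $H^1$ and depends Lipschitz continuously on $z\in L^\infty$. Both $J$ and $J+\kappa_5P_p$ attain their infima, the latter possibly with value $+\infty$. See Theorems 3.2 and 3.3 of [2], whose proofs do not use the differentiability of $F$. If $z_n\to z$ a.e., the states converge strongly in $H^1$. Besides the Korn and Schauder estimates, we use four standard facts.

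**(F1)** There is $q\in[2,\infty)$ such that local solutions of (2.1), for any measurable coefficient with values in $k(\mathcal T)$, satisfy
$$\int_{\Omega(x,r/2)}b^2|\nabla u|^2\le C\Big(r^{-d}\int_{\Omega(x,r)}|b|^q\Big)^{2/q}\int_{\Omega(x,r)}\Big(|\nabla u|^2+\sup_{B_r(x)\cap\partial\Omega}|g|^2\Big)$$
for all bounded $b$ and small $r$. This is Meyers' estimate, which follows from Caccioppoli's inequality and Gehring's lemma [9, Ch. V].

**(F2)** For $p\ge2$ we have $\|\nabla u\|_{L^p}^p\le C_p(1+P_p(z))$. Indeed, $\nabla\operatorname{tr}\sigma=-d\operatorname{div}\operatorname{dev}\sigma$, so Nečas' lemma [1] bounds $\sigma$ in $L^p$, and Korn's inequality applies.

**(F3)** If $f\in L^1(\Omega)$, then $r^{2-d}\int_{\Omega(x,r)}|f|\to0$ as $r\to0$ for $\mathcal H^{d-2}$-a.e. $x\in\overline\Omega$ [9, Ch. IV]. For $d=2$ this means every $x$.

**(F4)** Consider the isotropic Lamé system with locally Lipschitz coefficients in a connected open set. A solution that vanishes on a ball vanishes identically [12].

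Our first result says that the exponent four can always be reached.

**Theorem 3.2.** *For every $\delta\in(0,1)$ there is $z\in\mathcal C_{ad}$, with modulus of continuity $O(1/|\log r|)$, such that*
$$J(z)\le J_*+\delta,\qquad P_4(z)<\infty .$$
*If $J$ has a minimizer that is Hölder continuous on $\overline\Omega$, one can arrange $P_4(z)\le C/\delta$ with $C$ independent of $\delta$.*

**Proposition 3.3.** *Every minimizer of $J$ is locally Hölder continuous in $\overline\Omega$ outside a closed $\mathcal H^{d-2}$-null set $S$. It is locally Lipschitz outside $S\cup\Sigma\cup\overline{\Omega_0\cup\Omega_1}$. The set $S$ is empty in each of the following cases:*

1. *$d=2$;*
2. *$\Omega_0=\emptyset$ and $\partial_\varphi k\ge0$ on $\mathcal T$;*
3. *$g$ is replaced by $\lambda g$ with $|\lambda|$ small.*

The opposite bounds require that the edge carry load. For $x\in\Sigma$, let $\Gamma_D(x,r,s)$ be obtained from $\Gamma_D$ by removing the points of $\overline B_r(x)$ within distance $s$ of $\Sigma$. We call the edge *active* if
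$$\liminf_{s\downarrow0}\frac{J_*(\Gamma_D(x,r,s))-J_*(\Gamma_D)}s>0\qquad\text{for all }x\in\Sigma,\ r>0 .$$

**Theorem 3.4.** *Assume that the edge is active. There are $\delta_0,c>0$ such that every $z\in\mathcal C_{ad}$ with $\delta:=J(z)-J_*\le\delta_0$ has the following properties:*

- *(a) $P_4(z)\ge c/\delta$, and $P_4(z)=\infty$ if $\delta=0$;*
- *(b) $P_p(z)=\infty$ for every $p>4$;*
- *(c) $P_4(z)=\infty$ if $z$ is Dini continuous on $\overline\Omega$.*

**Theorem 3.5.** *Let $\mathbb K_A$ be isotropic. The edge of $\Gamma_D^h$ is active for all $h$ in a dense $G_\delta$ subset of $\{h\in C^\infty(\Sigma):\max|h|<\rho_0/4\}$.*

**Corollary 3.6.** *For $1\le p\le4$, the value $M_p(\kappa_5)$ is finite and tends to $J_*$ as $\kappa_5\downarrow0$. If the edge is active, the following also hold.*

1. *$M_p(\kappa_5)\ge J_*+\delta_0$ for all $p>4$ and all $\kappa_5>0$.*
2. *For $p=4$ and small $\kappa_5>0$, the infimum in (CP) over Dini continuous designs is strictly larger than $M_4(\kappa_5)$. In particular, no minimizer is Hölder continuous.*
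3. *$M_4(\kappa_5)-J_*\ge c\sqrt{\kappa_5}$ for $0<\kappa_5<1$. In the three cases of Proposition 3.3, also $M_4(\kappa_5)-J_*\le C\sqrt{\kappa_5}$.*

*Proof.* The first sentence follows from Theorem 3.2. Items 1 and 2 then follow from Theorem 3.4(b) and (c). For item 3, use Theorem 3.4(a) with $\delta+c\kappa_5/\delta\ge2\sqrt{c\kappa_5}$, and Theorem 3.2 with $\delta=\sqrt{\kappa_5}$. ∎

**Remark 3.7.** The penalty $|P_p^{1/p}-1|^2$ is also proposed in [2]. The same proof gives Corollary 3.6 for the corresponding infima, with $\kappa_5^{2/3}$ in place of $\sqrt{\kappa_5}$.

## 4 Proofs

### 4.1 Comparison of designs

Call a design *free* if it meets all constraints except the one on the volume. By (H4) there are smooth free designs $z^\pm$, with volumes above and below $m|\Omega|$, that map $\overline{\mathcal N}$ into the interior of $\mathcal T$. A suitable convex combination $z^*$ of them is admissible.

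A convex combination with $z^+$ or $z^-$ repairs the volume of any free design. Hence, for free $\tilde z$ in a bounded subset of $H^1$,
$$J_*\le J(\tilde z)+C\Big|\int_\Omega\tilde\varphi-m|\Omega|\Big|.\tag{4.1}$$

Lipschitz designs are $H^1$-dense in $\mathcal C_{ad}$. To see this, approximate $\varphi-\varphi^*$ and $\chi$ by smooth functions vanishing on $\Omega_0\cup\Omega_1$ and on $\Omega_0$, respectively. Then truncate $\varphi$ to $[0,1]$ and $\chi$ to $[0,\varphi]$, and repair the volume.

Finally, if $u,\tilde u$ are the states of $z,\tilde z$, the principle of minimum complementary energy gives
$$\int_{\Gamma_g}g\cdot(\tilde u-u)\le\int_\Omega\Big(\frac{k(z)^2}{k(\tilde z)}-k(z)\Big)Q(u).\tag{4.2}$$

### 4.2 A straight edge

Let $B_r^+=B_r\cap\{y_2>0\}$, let $L=\{y_2=0,\ y_1<0\}$, and put
$$a_\epsilon=1-\epsilon y_1/\rho,\qquad 0\le\epsilon\le1/2 .$$
In this subsection $\mathbb K_A$ stands for any rotation of the given tensor, and all constants are uniform in the rotation.

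An *$\epsilon$-solution* in $B_R^+$ is a field $v\in H^1(B_R^+)$ that vanishes on $L$ and satisfies $\int a_\epsilon\mathbb K_Ae(v):e(w)=0$ for all $w$ vanishing on $L$ and on $\partial B_R$. Put
$$N(r;v)^2=r^{1-d}\int_{B_r^+}|\nabla v|^2 .$$
The rescaling $v_R(y)=R^{-1/2}v(Ry)$ preserves $\epsilon$-solutions, and $N(r;v_R)=N(Rr;v)$.

**Lemma 4.1.** *There are $\epsilon_*,c_0,\mu,C>0$ with the following properties for $0<r\le R$.*

*(a) If $0\le\epsilon\le\epsilon_*$, every $\epsilon$-solution in $B_R^+$ satisfies $N(r;v)\le C(r/R)^{c_0\epsilon}N(R;v)$.*

*(b) There is a seminorm $[\,\cdot\,]$ on germs of $0$-solutions at the origin such that, for every $0$-solution in $B_R^+$,*
$$[v]\le CN(r;v),\qquad N(r;v)\le C[v]+C(r/R)^\mu N(R;v).$$

*Proof.* We may take $R=1$ and $N(1;v)=1$. We treat $d=3$. For $d=2$, omit $y_3$. By difference quotients, $\partial_3v$ and $\partial_3^2v$ are $\epsilon$-solutions in $B_{9/10}^+$ with bounded $H^1$ norms.

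*Step 1: translations.* For $0<s\le1/20$ let $v^s=v(\cdot-se_1)$ and $w_s=v^s-v$. Then $w_s$ vanishes on $L$. Write $a=a_\epsilon$, and test the equation with $\zeta w_s$, where $\zeta\in C_c^\infty(B_{3/4})$. Using
$$Q(v^s)=Q(v)+2\mathbb K_Ae(v):e(w_s)+Q(w_s)$$
and changing variables, we obtain
$$\begin{aligned}&\int a\zeta Q(w_s)+\int\zeta\,\big(a-a(\cdot+se_1)\big)Q(v)\\&\qquad=\int a(\cdot+se_1)\big(\zeta(\cdot+se_1)-\zeta\big)Q(v)+2\int a\,\mathbb K_Ae(v):(w_s\otimes\nabla\zeta).\end{aligned}\tag{4.3}$$
The right side is $O(s)$, and $-\partial_1a=\epsilon y_2^2/\rho^3\ge0$. Take $\zeta\ge0$ with $\zeta=1$ on $B_{2/3}$. Korn's inequality and Fatou's lemma give
$$\frac1s\int_{B_{2/3}^+}|\nabla w_s|^2+\epsilon\int_{B_{2/3}^+}\frac{y_2^2}{\rho^3}|e(v)|^2\le C.\tag{4.4}$$
The same holds for $\partial_3v$ and $\partial_3^2v$. By the Sobolev inequality in $y_3$, both $v$ and $\partial_3v$ therefore satisfy
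$$\int_{\{\rho<1/3,\ y_2>0\}}\ \sup_{|y_3|<1/3}\Big(\frac{|\nabla w_s|^2}s+\epsilon\frac{y_2^2}{\rho^3}|e(v)|^2\Big)dy'\le C.\tag{4.5}$$
In particular, $N(s;w_s)\le C$.

*Step 2: boundedness.* The field $v^s$ vanishes on the whole flat part of $\partial B_s^+$. Comparison with the Dirichlet problem for the constant tensor gives
$$\int_{B^+_{\theta s}}|\nabla v^s|^2\le C(\theta^d+\epsilon^2)\int_{B^+_s}|\nabla v^s|^2 .$$
Fix $\theta$ small, and then $\epsilon_*$ small. Since $v=v^s-w_s$,
$$N(\theta s;v)\le\tfrac12N(s;v)+CN(s;w_s).\tag{4.6}$$
Iteration and scaling yield $N(r;v)\le C_0N(r';v)$ whenever $r\le r'$. This is (a) for $\epsilon=0$.

*Step 3: decay.* Let $I(r)=r^{1-d}\int_{B_{r/4}(re_2/2)}|e(v)|^2$. For each $\eta>0$ there is $\eta'>0$ such that all $\epsilon$-solutions with $\epsilon\le\eta'$ satisfy
$$N(r/2;v)^2\le\eta N(r;v)^2+I(r)/\eta'.\tag{4.7}$$
Otherwise there are $\epsilon_n$-solutions $v_n$ with $\epsilon_n\to0$, $N(1;v_n)=1$, $N(1/2;v_n)^2>\eta$ and $I(1)\to0$. A weak limit is a $0$-solution that is rigid on a ball. It is analytic in $B_1^+$, hence rigid, and it vanishes on $L$, so it is zero. Caccioppoli's inequality then gives $N(1/2;v_n)\le C\|v_n\|_{L^2}\to0$ along a subsequence, a contradiction.

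By (4.5), $\sum_{j\ge1}I(4^{-j})\le C/\epsilon$. Applying (4.7) at the best of the first $n$ scales, we get
$$N(4^{-n}/2;v)^2\le C_0^2\big(C_0^2\eta+C/(\eta'\epsilon n)\big).$$
Fix $\eta=1/(8C_0^4)$ and decrease $\epsilon_*$ below $\eta'$. The right side is at most $1/4$ for $n=\lceil C'/\epsilon\rceil$ with a suitable $C'$. Iteration proves (a).

*Step 4: the seminorm.* Let $\epsilon=0$. Choose $\zeta_0(y')\ge0$ supported in $\{\rho<1/3\}$ and equal to $1$ on $\{\rho\le1/6\}$. Set
$$G(s,y_3)=\frac1s\int\zeta_0\,Q(w_s)\,dy'.$$
By (4.5) for $v$ and $\partial_3v$, we have $G+|\partial_3G|\le C$ for $|y_3|<1/3$.

By (4.4), the field $w_s/s+\partial_1v=-s^{-1}\int_0^s\partial_1w_t\,dt$ has norm $O(s^{1/2})$ in $L^2(B_{2/3}^+)$. So, for $\zeta$ supported in $B_{2/3}$, the right side of (4.3) divided by $s$ equals a number independent of $s$, up to an error $O(\|\zeta\|_{C^2}s^{1/2})$.

Take for $\zeta$ the product of $\zeta_0$ and a mollifier in $y_3$ of width $\ell/3$, where $\ell=s^{1/8}$. Then
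$$|G(s,0)-G(t,0)|\le C(\ell+\ell^{-3}s^{1/2})\le Cs^{1/8}\qquad(0<t<s).$$
Hence $[v]=\lim_{s\to0}G(s,0)^{1/2}$ exists. It is a seminorm, and $[v]\le C$.

Away from $\{\rho=0\}$ the field $v$ is smooth up to the boundary, so $Q(w_s)=O(s^2)$ there. Thus $[v]$ depends only on the germ of $v$, and $[v_R]=[v]$. This gives the first inequality in (b). Korn's inequality on $B_s^+$ gives
$$N(s;w_s)^2\le C\sup_{|y_3|<s}G(s,y_3)\le C[v]^2+Cs^{1/8}.$$
Inserting this in (4.6) and iterating proves the second. ∎

### 4.3 A curved edge and a variable coefficient

Centre the coordinates $y$ at $x\in\Sigma$, and express displacements in the orthonormal coordinate frame at $x$. Let $u$ solve (2.1) locally near $x$, with a measurable coefficient $k$ taking values in $k(\mathcal T)$. In these coordinates the tensor is $k(\mathbb K_A+O(|y|))$. Write $N(r)=N(r;u)$ and
$$\omega_\epsilon(r)=r+\min_{c\in k(\mathcal T)}\Big(r^{-d}\int_{B_r^+}|k-ca_\epsilon|^q\Big)^{1/q}.$$
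Let $v$ be the $\epsilon$-solution in $B_{r/2}^+$ that equals $u$ on $\partial B_{r/2}$. We call it the *replacement at scale $r$*. Testing both equations with $u-v$ and using (F1), we find
$$N(r/2;u-v)\le C\omega_\epsilon(r)N(r).\tag{4.8}$$
All radii below are smaller than a fixed $r_0$, and all constants are uniform in $x$.

**Lemma 4.2.** *(a) For $0\le\epsilon\le\epsilon_*$ and $n\ge0$,*
$$N(2^{-n}R)\le C\,2^{-c_0\epsilon n}\exp\Big(C\sum_{i<n}\omega_\epsilon(2^{-i}R)\Big)N(R).$$

*(b) There are $\theta\in(0,1/4)$ and $\eta>0$ such that, if $\omega_0(r)\le\eta$ for all $r\le R$, then either*
$$N(\theta^iR)\le2^{-i}N(R)\quad\text{for all }i,\tag{4.9}$$
*or there is $c'>0$, depending on $u$, $x$ and $R$, with*
$$N(\theta^iR)\ge c'\exp\Big(-C\sum_{l<i}\omega_0(\theta^lR)\Big)\quad\text{for all large }i.\tag{4.10}$$

*Proof.* (a) Let $v_i$, $N_i$, $\omega_i$ refer to the scale $2^{-i}R$. On $B^+_{2^{-n}R}$ write
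$$u=v_0+\sum_{i=1}^{n-1}(v_i-v_{i-1})+(u-v_{n-1}).$$
By (4.8), $N(2^{-i-1}R;v_i-v_{i-1})\le C(\omega_iN_i+\omega_{i-1}N_{i-1})$. Lemma 4.1(a) therefore gives
$$2^{c_0\epsilon n}N_n\le CN_0+C\sum_{i<n}\omega_i2^{c_0\epsilon i}N_i,$$
and the discrete Gronwall lemma applies.

(b) Now use the scales $\theta^iR$ with $\epsilon=0$, and put $b_i=[v_i]$. Note that $\omega_{i+1}\le C_\theta\omega_i$. Apply Lemma 4.1(b) to $v_i$ and to $v_{i+1}-v_i$. Together with (4.8), this gives
$$b_i\le CN_i,\qquad|b_{i+1}-b_i|\le C_\theta\omega_iN_i,\qquad N_{i+1}\le C_1b_i+(C\theta^\mu+C_\theta\omega_i)N_i .$$
Choose $\theta$, and then $\eta$, so that the last bracket is at most $1/4$ and $4C_1C_\theta\eta\le1/2$.

If $N_i\ge4C_1b_i$ for all $i$, then (4.9) holds. Otherwise, at some index we have $b_i>0$ and $N_i\le4C_1b_i$. Then
$$b_{i+1}\ge(1-4C_1C_\theta\omega_i)b_i\ge b_i/2,\qquad N_{i+1}\le2C_1b_i\le4C_1b_{i+1}.$$
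By induction these inequalities persist, and (4.10) follows. ∎

### 4.4 Proof of Proposition 3.3

Let $z$ minimize $J$. For $x\in\overline\Omega$ and small $r$, set
$$Z(r)=r^{2-d}\int_{\Omega(x,r)}|\nabla z|^2,\qquad U(r)=r^{2-d}\int_{\Omega(x,r)}(1+|\nabla u|^2).$$
Let $\operatorname{osc}(r)$ be the $L^q$ mean oscillation of $k(z)$ on $\Omega(x,r)$. Since $k$ is bounded, Poincaré's inequality gives $\operatorname{osc}(r)\le CZ(r)^{1/q}$.

*Two comparisons.* A local solution for constant $k$ satisfies $U(\theta r)\le C\theta U(r)$. This follows from the classical gradient bound at radii below $\operatorname{dist}(x,\Sigma)$, and from Lemma 4.2(a) with $\epsilon=0$ at larger radii. Freezing $k$ and using (F1), we obtain for $0<\theta<1$
$$U(\theta r)\le C\big(\theta+\theta^{-1}\operatorname{osc}(r)^2\big)U(r).\tag{4.11}$$

Next, let $\tilde z$ minimize $\mathcal D$ subject to $\tilde z=z$ outside $B_r(x)$, $\tilde z=0$ on $\Omega_0$ and $\tilde\varphi=1$ on $\Omega_1$. By the maximum principle, $\tilde z$ takes values in $\mathcal T$. From (4.1) and (4.2),
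$$\mathcal D(z-\tilde z)=\mathcal D(z)-\mathcal D(\tilde z)\le C\int|z-\tilde z|(1+|\nabla u|^2).\tag{4.12}$$
Where they are not prescribed, the components of $\tilde z$ are harmonic, with constant Dirichlet data or zero Neumann data on the smooth boundaries inside $B_r(x)$. Their gradient bounds give
$$Z(\theta r)\le C\theta^2Z(r)+C\theta^{-1}U(r).\tag{4.13}$$

*Partial regularity.* Fix $\theta$ with $C\theta\le1/8$, and let $Y=Z+4C\theta^{-1}U$. By (4.11) and (4.13), there is $\eta_0>0$ such that $Y(r)<\eta_0$ implies $Y(\theta r)\le Y(r)/2$.

Let $S$ be the set of points where $Y(r)\ge\eta_0$ for all small $r$. Off $S$, the quantity $Y$ decays like a power of $r$, locally uniformly. So $S$ is closed, and $z$ is locally Hölder continuous off $S$ by Morrey's lemma. By (F3), $\mathcal H^{d-2}(S)=0$, and $S=\emptyset$ if $d=2$.

Off $S\cup\Sigma$, Schauder estimates bound $\nabla u$ locally. Then (4.12) and Poincaré's inequality give $\mathcal D(z-\tilde z)\le Cr^{d+2}$. Away from $\overline{\Omega_0\cup\Omega_1}$, Campanato's iteration [9, Ch. III] shows that $z$ is locally $C^{1,\alpha}$, up to $\partial\Omega$.

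*Case 2.* For smooth $\zeta\ge0$ and $t>0$, replacing $\varphi$ by $\min(\varphi+t\zeta,1)$ does not increase the compliance. By (4.1),
$$\int\nabla\varphi\cdot\nabla\zeta\ge-C\int\zeta .$$
If $\partial_\chi k>0$, raising both components in this way gives the same inequality for $\kappa_1\gamma\varphi+\kappa_2\chi$. If $\partial_\chi k<0$, comparison with $(\varphi,0)$ shows that $\chi$ is constant.

For a bounded supersolution $w$ of this Neumann problem, the weak Harnack inequality gives
$$r^{-d}\int_{\Omega(x,r)}\Big(w-\inf_{\Omega(x,2r)}w\Big)\le C\Big(\inf_{\Omega(x,r)}w-\inf_{\Omega(x,2r)}w+r^2\Big).$$
The right side tends to zero at every $x$, because the infima are monotone and bounded. Hence $\operatorname{osc}(r)\to0$. By (4.11) and (4.13), $Y(r)\to0$.

*Case 3.* The constants above are uniform for $|\lambda|\le1$. Moreover, $\int|\nabla z|^2\le C$ and $\int|\nabla u|^2\le C\lambda^2$. Taking $\theta=r$ in (4.13) gives $Y(r^2)\le C(r+\lambda^2r^{-2})$. Choose $r$ small, and then $|\lambda|$ small. ∎

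We record one consequence. If a minimizer $z$ is Hölder continuous, Lemma 4.2(a) gives $U(r)\le Cr$ at points of $\Sigma$. Then $Z(r)\le Cr$ by (4.13), and a covering of $\Sigma$ yields
$$\int_{\{\rho<r\}}|\nabla z|^2\le Cr.\tag{4.14}$$

### 4.5 Proof of Theorem 3.2

*The grading.* Let $z\in\mathcal C_{ad}\cap C^{0,\alpha}(\overline\Omega)$. Put $t=\log_2(1/\rho)$. Let $\xi$ be a smooth step that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a constant $A$ chosen below and a large integer $T$, define
$$\psi=\xi(t-T)\,\frac At\,\frac{y_1}\rho .$$
On its support, $|\psi|\le A/t$ and $|\nabla\psi|\le CA/(t\rho)$. Hence $\psi$ has modulus of continuity $O(1/|\log r|)$, and $\int|\nabla\psi|^2\le CA^2/T$.

Let $\bar z=(1-\tau)z+\tau z^*$ with $\tau=C'A/T$. On $\mathcal N$ we have $c\tau\le\bar\chi\le\bar\varphi-c\tau$. If $C'$ is large, (H2) allows us to define $z_T=(\bar\varphi,\chi_T)\in\mathcal C_{ad}$ by
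$$k(z_T)=(1-\psi)\,k(\bar z).$$
By the implicit function theorem,
$$|\chi_T-\bar\chi|\le C|\psi|,\qquad|\nabla(\chi_T-\bar\chi)|\le C(|\psi||\nabla\bar z|+|\nabla\psi|).$$
The design $z_T$ has the required modulus of continuity, and
$$J(z_T)\le J(z)+\frac{C_A}T+C\int_{\{\rho<2^{1-T}\}}|\nabla z|^2.\tag{4.15}$$

*The stress.* Consider the state $u$ of $z_T$ at a point of $\Sigma$. For integers $i\le T$,
$$\omega_0(2^{-i})\le C2^{-\alpha i}+C(A/T)2^{-2(T-i)/q}.$$
Lemma 4.2(a) therefore gives $N(2^{-i})\le C$ for $i\le T$, provided $T\ge A$.

For integers $i\ge j\ge T$ take $\epsilon=A/j$, which is below $\epsilon_*$ for large $T$. On $B^+_{2^{-i}}$ we have $|A/t-\epsilon|\le A(t-j)/j^2$. Since $t-i=\log_2(2^{-i}/\rho)$ has bounded $L^q$ mean on this half ball,
$$\omega_\epsilon(2^{-i})\le C2^{-\alpha i}+CA(i-j+1)/j^2 .$$
By Lemma 4.2(a), with constants independent of $A$ and $T$,
$$N(2^{-j-n})\le C\exp\Big(-c\frac{An}j+C\frac{An^2}{j^2}\Big)N(2^{-j}).$$
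Fix $\nu\in(0,1)$ with $C\nu\le c/2$. The factor on the right is at most $C$ for all $n\le\nu j$. Now fix $A$ so large that it is at most $1/2$ for $n=\lfloor\nu j\rfloor$, whenever $j\ge2/\nu$. Such a step does not increase $jN(2^{-j})$. Consequently, $N(2^{-i})\le CT/i$ for all $i\ge T$.

A ball of radius $c\rho$ at distance $\rho$ from $\Sigma$ meets only one type of boundary condition. After rescaling it to unit size, $k(z_T)$ has bounded $C^{0,\alpha}$ norm. Schauder estimates give
$$|\nabla u|\le C\rho^{-1/2}\min(1,T/t)$$
near $\Sigma$, and $|\nabla u|\le C$ elsewhere. Therefore
$$P_4(z_T)\le C+C\int_0^\infty\min(1,T/t)^4\,dt\le CT.\tag{4.16}$$

For the first assertion, take a Lipschitz design $z$ with $J(z)<J_*+\delta$, and then $T$ large. For the second, let $z$ be a Hölder continuous minimizer. By (4.14) and (4.15), $J(z_T)\le J_*+C/T$. Take $T$ of order $1/\delta$ in (4.16). ∎

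### 4.6 Moving the edge

Let $0\le\phi\in C^\infty(\Sigma)$. Let $j(y)\,dy$ be the volume element in $\mathcal N$, and let $\zeta(y')$ be a cutoff equal to $1$ near $0$ and supported in $\{\rho<\rho_0\}$. Define
$$V=j^{-1}\big(\partial_2\Theta\,\partial_1-\partial_1\Theta\,\partial_2\big),\qquad\Theta=\phi\,\zeta\,y_2\,j .$$
This field is divergence free, and it equals $\phi\zeta\,\partial_1$ on $\partial\Omega$. Its flow $\Phi_s$ preserves $\Omega$ and volume, and maps $\Gamma_D$ onto $\Gamma_D^{s\phi}$ for small $|s|$. Its support $X$ is invariant under the flow. By the choice of $\phi\not\equiv0$ and $\zeta$, we can place $X$ in any neighbourhood of a given point of $\Sigma$.

For a function $f$, write $f_s=f\circ\Phi_{-s}$ and $\partial_Vf=V\cdot\nabla f$. If $z$ is admissible, so is $z_s$. Let $H_z(s)$ be the value of $J$ at $z_s$ for the clamp $\Gamma_D^{s\phi}$.

After the change of variables $\Phi_s$, the state solves a coercive problem on the fixed space $H^1_D$, whose coefficients depend smoothly on $s$. Hence $H_z$ is smooth, and
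$$|H_z'|+|H_z''|\le C\tag{4.17}$$
for small $|s|$, uniformly for $z$ bounded in $H^1$. Likewise, $\dot{\mathcal D}(z)=\frac d{ds}\mathcal D(z_s)|_{s=0}$ is a bounded quadratic form in $\nabla z$.

The following inequality is the main step towards Theorem 3.4.

**Lemma 4.3.** *Let $z\in\mathcal C_{ad}$ with $\delta=J(z)-J_*\le1$, and suppose that $B:=1+\|\nabla u\|^2_{L^4(X)}$ is finite. Then*
$$|H_z'(0)|\le C\sqrt\delta\,B,$$
*where $C$ depends only on the data and on $V$.*

*Proof. Step 1: no force acts on the edge itself.* Put $E=\kappa_4Q(u)1_X$, so that $\|E\|_{L^2}\le CB$. Let $k'$ denote the gradient of $k$ on $\mathcal T$. We claim that
$$H_z'(0)=\dot{\mathcal D}(z)+\int E\,k'(z)\cdot\partial_Vz.\tag{4.18}$$

Write $k=k(z)$. The compliance is the maximum of $2\int g\cdot v-\int k_sQ(v_s)$ over $v\in H^1_D$. Its derivative at $s=0$ is therefore $-\frac d{ds}\int k_sQ(u_s)$.

For $s>0$, the field $w=u_s-u$ belongs to $H^1_D$ and is supported in $X$. By (2.1),
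$$\int k_sQ(u_s)-\int kQ(u)=\int(k_s-k)Q(u_s)+\int kQ(w).$$
We have $(k_s-k)/s\to-\partial_Vk$ and $Q(u_s)\to Q(u)$ in $L^2(X)$. So (4.18) follows once we show that $\|\nabla w\|^2_{L^2}=o(s)$.

Fix $M>\max\phi$. Let $\xi_s$ equal $1$ on $\{\rho\le Ms\}$ and vanish outside $\{\rho<2Ms\}$, with $|\nabla\xi_s|\le C/s$. Poincaré's inequality on cross-sections of this tube gives $\|\nabla(\xi_sw)\|_{L^2}\le C\|\nabla w\|_{L^2}$.

The field $w'=(1-\xi_s)w$ vanishes on $\Gamma_D^{s\phi}$. Testing (2.1) with $w'\circ\Phi_s$ gives
$$\Big|\int k_s\mathbb K_Ae(u_s):e(w')\Big|\le Cs\|\nabla w\|_{L^2}.$$
Since $\int kQ(w)=\int k\,\mathbb K_Ae(u_s):e(\xi_sw+w')$, it follows that
$$\|\nabla w\|_{L^2}\le C\big(\|\nabla u_s\|_{L^2(X\cap\{\rho<2Ms\})}+\|k_s-k\|_{L^4}\|\nabla u_s\|_{L^4(X)}+s\big).$$
The tube has volume $O(s^2)$, so the first term is $o(s^{1/2})$ by Hölder's inequality. Also $\|k_s-k\|^4_{L^4}=o(s^2)$, because $|k_s-k|^2/s^2$ converges in $L^1$, while $|k_s-k|^2$ is bounded and tends to zero in measure. This proves (4.18).

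*Step 2: a nearby stationary design.* Let $\mathcal A$ be the set of admissible designs equal to $z$ outside $X$. It is convex, closed and invariant under the flow. On $\mathcal A$ define
$$\Psi(\tilde z)=\mathcal D(\tilde z)+\frac{\kappa_1}\gamma\int\mathcal W(\tilde\varphi)-\int E\,k'(z)\cdot(\tilde z-z)+\Lambda\int(1+E)|\tilde z-z|^2 .$$
Take $\Lambda$ large, depending only on the data. By (4.2) and Taylor's formula,
$$J(\tilde z)-J(z)\le\Psi(\tilde z)-\Psi(z).$$
Moreover, $\Psi(\tilde z)-\mathcal D(\tilde z)-\int(1+E)|\tilde z|^2$ is convex. The minimizer $\hat z$ of $\Psi$ on $\mathcal A$ therefore satisfies
$$\mathcal D(\hat z-z)+\int(1+E)|\hat z-z|^2\le\Psi(z)-\Psi(\hat z)\le\delta.\tag{4.19}$$

Since $E\in L^2$, the function $s\mapsto\Psi(\hat z_s)$ is differentiable at its minimum point $s=0$. Hence
$$\dot{\mathcal D}(\hat z)+\int E\,k'(z)\cdot\partial_V\hat z=2\Lambda\int(1+E)(\hat z-z)\cdot\partial_V\hat z .$$
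Subtract this from (4.18), and use (4.19) and Hölder's inequality. The result is
$$|H_z'(0)|\le C\sqrt\delta\,\big(B+B^{1/2}\|\partial_V\hat z\|_{L^4}\big).\tag{4.20}$$

*Step 3: the $L^4$ bound.* In the variational inequality for $\hat z$, the terms of order zero have $L^2$ norm at most $CB$. Test it with $\hat z_s$ and $\hat z_{-s}$, and add:
$$\mathcal D(\hat z_s-\hat z)+\mathcal D(\hat z_{-s}-\hat z)\le\mathcal D(\hat z_s)+\mathcal D(\hat z_{-s})-2\mathcal D(\hat z)+CB\|\hat z_s+\hat z_{-s}-2\hat z\|_{L^2}.$$
The right side is at most $Cs^2+CB|s|\,\|\nabla(\hat z_s-\hat z)\|_{L^2}$. Thus $\partial_V\hat z\in H^1$ and $\|\nabla\partial_V\hat z\|_{L^2}\le CB$.

The field $V$ is tangential and divergence free. So each component $f$ of $\hat z$ satisfies
$$\int(\partial_Vf)^4=-3\int f\,(\partial_Vf)^2\,\partial_V^2f .$$
As $|f|\le1$, we get $\|\partial_V\hat z\|_{L^4}^2\le CB$. Insert this in (4.20). ∎

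### 4.7 Proof of Theorem 3.4

Let $\phi\not\equiv0$. Since the edge is active and $J_*$ is monotone in the clamp, there is $c_\phi>0$ with
$$H_z(-s)\ge J_*(\Gamma_D^{-s\phi})\ge J_*+2c_\phi s$$
for small $s>0$. By (4.17), $-H_z'(0)\ge2c_\phi-Cs-\delta/s$. Fix $s$ small. For all sufficiently small $\delta\ge0$, Lemma 4.3 then gives
$$c_\phi\le C\sqrt\delta\,\big(1+\|\nabla u\|_{L^4(X)}^2\big)$$
whenever the norm is finite. With $\phi=1$ and (F2), this proves (a). With $\delta=0$ and $X$ small, it also proves the following.

$(\ast)$ *The state of a minimizer of $J$ is not in $W^{1,4}$ near any point of $\Sigma$.*

Suppose that (b) or (c) fails for every $\delta_0$. Then there are designs $z_n$ with $J(z_n)\to J_*$ and $\nabla u_n\in L^{p_n}$, where for each $n$ either $p_n>4$, or $p_n=4$ and $z_n$ is Dini continuous.

A subsequence converges weakly to a minimizer $\bar z$, and its states converge strongly to the state $\bar u$. Since $\mathcal D(z_n)\to\mathcal D(\bar z)$, the designs also converge strongly in $H^1$. Passing to a further subsequence, we may assume that
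$$f=|\nabla\bar z|^2+\sum_n|\nabla(z_n-\bar z)|^2\in L^1(\Omega).$$

Fix $x\in\Sigma$ at which (F3) holds for $f$ and for every $|\nabla u_n|^{p_n}$. Almost every point of $\Sigma$ qualifies. We have $|\nabla z_n|^2\le2f$. By Poincaré's inequality, the quantities $\omega_0(r)$ of the coefficients $k(z_n)$ tend to zero as $r\to0$, uniformly in $n$. So Lemma 4.2(b) applies with a radius $R$ independent of $n$.

For fixed $n$, Hölder's inequality gives
$$N(r;u_n)^2=o\big(r^{1-4/p_n}\big).$$
This excludes (4.10). Indeed, the sum in (4.10) is always $o(i)$, and it is bounded when $z_n$ is Dini continuous. Hence (4.9) holds for every $u_n$, and it passes to the limit $\bar u$. We conclude that $N(r;\bar u)\to0$ at almost every point of $\Sigma$.

By Proposition 3.3, $\bar z$ is Hölder continuous near some $x^*\in\Sigma$. For $x\in\Sigma$ near $x^*$, Lemma 4.2(b) applies to $\bar u$ with a common radius, and the sum in (4.10) is bounded. Thus (4.9) holds with this radius for almost every such $x$, and by continuity for all of them.

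Schauder estimates, used as in Section 4.5, now give $|\nabla\bar u|\le C\rho^{-1/2+\mu'}$ near $x^*$, for some $\mu'>0$. So $\nabla\bar u\in L^4$ near $x^*$, which contradicts $(\ast)$. ∎

### 4.8 Proof of Theorem 3.5

Write $J_*(h)=J_*(\Gamma_D^h)$, and fix $\phi\ge0$ with $\phi\not\equiv0$. In Section 4.6 take $\zeta=1$ on $\{\rho\le\rho_0/2\}$. The flow then maps $\Gamma_D^h$ onto $\Gamma_D^{h+s\phi}$, and (4.17) holds uniformly in $h$.

Using the transported minimizers as competitors, we see that $s\mapsto J_*(h-s\phi)$ is Lipschitz and that $J_*(h-s\phi)-C_\phi s^2$ is concave. The case $\phi=1$ and monotonicity show that $J_*$ is continuous in $h$. By concavity,
$$\mathcal G_\phi(h):=\lim_{s\downarrow0}\frac{J_*(h-s\phi)-J_*(h)}s=\sup_{s>0}\Big(\frac{J_*(h-s\phi)-J_*(h)}s-C_\phi s\Big)\ge0,$$
where $s$ is restricted by $\max|h-s\phi|<\rho_0/4$. So $\{\mathcal G_\phi>0\}$ is open.

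Suppose that this set is not dense. Then $J_*(h-s\phi)=J_*(h)$ for some $h$ and some $s>0$. Let $z$ be a minimizer for the smaller clamp $\Gamma_D^{h-s\phi}$, with state $u$. The compliance of $z$ must be the same for both clamps. By uniqueness of the state, $u$ vanishes on $\Gamma_D^h$. Thus both the displacement and the traction vanish on the open strip between the two edges.

By Proposition 3.3, $z$ is Lipschitz near some point of this strip. Near that point, extend $u$ by zero outside $\Omega$, and extend $k(z)$ as a positive Lipschitz function. The extension solves the Lamé system.

The set $\Omega'\setminus S$ is connected, since $\mathcal H^{d-1}(S)=0$, and $z$ is locally Lipschitz there. By (F4), $u=0$ in $\Omega'$, and hence on $\partial\Omega$. Then (2.1) forces $u=0$ in $\Omega$ and $g=0$, contrary to (H3).

So $\{\mathcal G_\phi>0\}$ is open and dense. Choose countably many $\phi_n$ such that every nonempty open subset of $\Sigma$ contains the support of one of them. By Baire's theorem, $\bigcap_n\{\mathcal G_{\phi_n}>0\}$ is a dense $G_\delta$ set.

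Let $h$ belong to this set, let $x$ lie on the edge of $\Gamma_D^h$, and let $r>0$. For suitable $n$ and $c>0$ we have $\Gamma_D^h(x,r,s)\subset\Gamma_D^{h-cs\phi_n}$ for all small $s$. By monotonicity, the edge is active. ∎

## 5 Conclusions

Under Hypothesis 3.1, and for an active edge, a stress penalty of small weight has a small effect on the optimal cost exactly when $p\le4$. At $p=4$ and for small weights, the minimizers are not Dini continuous, and their cost cannot be approached by Lipschitz designs. For $p>4$, every positive weight raises the cost by at least a fixed amount.

Three questions remain open here.

- For $p>4$ we have not decided whether designs far from optimal can have finite penalty.
- The law (2.2) is not monotone in $\varphi$ near $\varphi=0$. For this law in three dimensions, the upper bound $C\sqrt{\kappa_5}$ is proved only for small loads, or when a Hölder continuous minimizer of $J$ exists. The other statements of Corollary 3.6 do not need this restriction.
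- If the clamp ends at a corner, as in the cantilever computed in [2], we expect the critical exponent to depend on the angle and on the elastic constants. That case is not treated.
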